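\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Pplus}{\mathcal{P}_{+}}

\title{\bfseries Waiting for the Next Support:\\ A Short Proof of Entry Duality
under\\ Multi-Skew Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a share price be a geometric Brownian motion with finitely many skew
levels, discounted at a positive rate that exceeds its drift. Maeda proved
that an investor who buys in order to resell should buy only at upward-skew
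levels, the supports, and that the value of doing so is given by a concave
hull of finitely many points. The existing proofs start from the solution of
the selling problem. We give a short proof that does not use it. Cutting an
arbitrary selling rule at the first visit to a support shows that a positive
$r$-harmonic function which dominates the seller's premium at the supports
dominates it strictly everywhere else. The theorem follows by applying this to
each edge of the hull.
\end{abstract}

\section{Introduction}
\label{sec:intro}

For a geometric multi-skew Brownian motion $S$, Maeda~\cite{Mentry} studies
the exit and entry values
\begin{equation}
v(x)=\sup_\tau\E_x\bigl[e^{-r\tau}S_\tau\bigr],\qquad
u(x)=\sup_\tau\E_x\bigl[e^{-r\tau}W(S_\tau)\bigr],
\label{eq:values}
\end{equation}
where $W:=v-g$, with $g(x)=x$, is the exit premium. The main result of that
paper, the entry duality \cite[Thm.~3.3]{Mentry}, expresses $u$ as a finite
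concave hull and locates the entry region inside the set $\Pplus$ of supports.
It is proved there under a hypothesis on the form of the exit solution
\cite[Hyp.~2.5]{Mentry}.

This note derives the theorem from one observation. Until the price first
visits a support, holding the share loses discounted value on average. Any
premium must therefore be collected by reaching a support, and part of it is
spent on the way. This is true of every selling rule, so there is no need to
know which rule is optimal.

\paragraph{Results.}
We assume throughout that there are finitely many levels, that $r>0$, and that
the drift satisfies $\mu<r$.
\begin{enumerate}
\item \emph{Domination} (Lemma~\ref{lem:dom}). Let $f$ be a non-negative
  combination of the two fundamental solutions. If $W\le f$ on $\Pplus$, then
  $W\le f$ everywhere, and $W<f$ off $\Pplus$ unless $f\equiv0$.
\item \emph{Entry duality} (Theorem~\ref{thm:duality}). All of
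  \cite[Thm.~3.3]{Mentry} follows: the hull formula, the optimal entry time,
  the exact entry region, and the degenerate case with no support. The
  hypothesis on the exit solution is not used.
\end{enumerate}

\paragraph{Related literature.}
The theorem is Maeda's, and our contribution is the proof. We know of two
earlier proofs. The one in \cite{Mentry} computes the generator and the
corners of $W$ from the assumed exit solution, and shows that $W>0$ at the
supports by a short-time expansion of local time. It then checks with a
Wronskian that the candidate value is excessive, and compares the candidate
with $W$ by a minimum principle on each exit band.

The December 2026 version of \cite{Mboth} takes a geometric route, which it
credits to a referee. It establishes the structure of the exit solution for
any number of levels, so that the hypothesis is no longer needed, and it
allows transaction costs. It first computes second derivatives and kinks in
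the coordinate of Dayanik and Karatzas~\cite{DK}, and studies the tangents and
the concave majorant of the transformed pay-off (Lemmas~2.12--2.14 there). A
verification result and the structure of the exit bands follow
(Proposition~2.15 and Theorem~3.1). As summarised in \cite[\S1]{Mboth}, the
entry theorem (Theorem~5.2) is then deduced from the convexity of the
transformed premium away from the supports.

The proof below needs neither the exit bands nor the calculus of the change of
coordinate. It never differentiates $v$, $W$ or the candidate, and it does not
check that the candidate is excessive. It shares with \cite{Mentry,Mboth} the
classical facts of Section~\ref{sec:setting}, the polygonal hull, and the
bounded-martingale argument showing that a hitting time attains the candidate.

Several other ideas are borrowed. Bounding a stopping value at one starting
point by a single harmonic function is the method of Beibel and
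Lerche~\cite{BL}; see also \cite{CI,HS}. Lemma~\ref{lem:dom} is modelled on
the domination principle of potential theory and its usual proof by a first
hitting time (see \cite{BG}). The conclusion of Lemma~\ref{lem:pos} goes back,
for skew Brownian motion, to Alvarez and Salminen~\cite{AS}.

\paragraph{Outline.}
Section~\ref{sec:setting} defines the model and records two forms of optional
sampling. Section~\ref{sec:duality} contains the proof, and
Section~\ref{sec:disc} concludes.

\section{Setting}
\label{sec:setting}

\subsection{The process}

Let $Z=\{z_1<\dots<z_n\}\subset(0,\infty)$, let
$\beta_z\in(-1,1)\setminus\{0\}$ for $z\in Z$, and let $\sigma>0$. The price
is the regular strong Markov diffusion on $(0,\infty)$ that solves
\begin{equation}
dS_t=\mu S_t\,dt+\sigma S_t\,dB_t+\sum_{z\in Z}\beta_z\,d\ell^z_t .
\label{eq:sde}
\end{equation}
Here $B$ is a Brownian motion and $\ell^z$ is the symmetric local time of $S$
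at $z$; see \cite{LeGall} for such equations. This is the model of
\cite{Mentry}, because $d\ell^z$ is carried by $\{t:S_t=z\}$. We put
$\Pplus:=\{z\in Z:\beta_z>0\}$ and assume
\begin{equation}
r>0,\qquad \mu<r .
\label{eq:ass}
\end{equation}
Stopping times refer to the filtration $(\mathcal F_t)$ of $S$, and every
discounted pay-off is $0$ at time $\infty$. For a finite set $D$ we write
$\tau_D:=\inf\{t\ge0:S_t\in D\}$, so that $\tau_\emptyset=\infty$.

Let $\Lop f:=\frac12\sigma^2x^2f''+\mu xf'$. A continuous function $f$ on an
open interval is \emph{$r$-harmonic} if it solves $\Lop f=rf$ off $Z$ and
satisfies
\begin{equation}
(1+\beta_z)f'(z^+)=(1-\beta_z)f'(z^-)
\label{eq:trans}
\end{equation}
at each level $z$ in the interval. For a difference $f$ of convex functions,
the symmetric It\^o--Tanaka formula \cite[Ch.~VI, \S1]{RY} reads
\[
f(S_t)=f(S_0)+\int_0^t\tfrac12(f'_++f'_-)(S_s)\,dS_s
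+\tfrac12\int\ell^y_t\,f''(dy),
\]
where $f'_\pm$ are the one-sided derivatives. The total coefficient of
$d\ell^z$ is $\frac12\beta_z(f'_++f'_-)(z)+\frac12(f'_+-f'_-)(z)$, which
vanishes under \eqref{eq:trans}. By the occupation formula the remaining drift
is $\Lop f(S_t)\,dt$. So if $f$ is $r$-harmonic, $e^{-rt}f(S_t)$ is a local
martingale until $S$ leaves the interval.

We use this in two ways. If $f\ge0$ is $r$-harmonic on $(0,\infty)$, the local
martingale is a non-negative supermartingale, and
\begin{equation}
\E_x\bigl[e^{-r\tau}f(S_\tau)\bigr]\le f(x)\qquad\text{for every }\tau .
\label{eq:super}
\end{equation}
Suppose instead that, up to time $\tau$, the price stays in a subinterval of
the domain of an $r$-harmonic $f$ on which $f$ is bounded. Then the stopped
local martingale is bounded, and it tends to $0$ on $\{\tau=\infty\}$ because
$r>0$. Hence
\begin{equation}
\E_x\bigl[e^{-r\tau}f(S_\tau)\bigr]=f(x).
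\label{eq:mart}
\end{equation}

\subsection{The fundamental pair}

By \eqref{eq:ass}, the equation
$\frac12\sigma^2\alpha(\alpha-1)+\mu\alpha=r$ has roots $\alpha_1<0$ and
$\alpha_2>1$. Denote by $\psi_r$ and $\varphi_r$ the $r$-harmonic functions on
$(0,\infty)$ that equal $x^{\alpha_2}$ below $z_1$ and $x^{\alpha_1}$ above
$z_n$, respectively. They are obtained by solving $\Lop f=rf$ from one level
to the next, using \eqref{eq:trans}.

With $\gamma=2\mu/\sigma^2$, that equation is
$(x^\gamma f')'=2r\sigma^{-2}x^{\gamma-2}f$. Thus $x^\gamma f'$ increases
between levels as long as $f>0$, and \eqref{eq:trans} preserves the sign of
$f'$ at a level. Following $\psi_r$ to the right and $\varphi_r$ to the left,
we find that both are positive, that $\psi_r$ is strictly increasing and that
$\varphi_r$ is strictly decreasing. In particular
\[
F:=\psi_r/\varphi_r
\]
is positive, continuous and strictly increasing.

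\subsection{The exit value as input}
\label{sec:input}

Selling at once gives $W\ge0$. For the entry problem to be well posed we need
only that $v$ is finite and measurable. This is contained in
\cite[Hyp.~2.5]{Mentry}, so a reader who grants that hypothesis can skip the
following remark.

\begin{remark}[$v$ is always finite and continuous]
Above $z_n$, the coefficient of $x^{\alpha_2}$ in $\psi_r$ is positive, since
$\psi_r$ is positive and increasing. Below $z_n$ we have
$\varphi_r\ge\varphi_r(z_n)$. So a constant multiple of $\varphi_r+\psi_r$
dominates $g$, and by \eqref{eq:super} it dominates $v$. Next, a seller at $x$
may wait for the price $y$ and then use any rule, which gives
$v(x)\ge\E_x[e^{-r\tau_{\{y\}}}]\,v(y)$. By \eqref{eq:mart}, the expectation
is $\psi_r(x)/\psi_r(y)$ for $x\le y$ and $\varphi_r(x)/\varphi_r(y)$ for
$x\ge y$. Using this also with $x$ and $y$ exchanged, and letting $y\to x$, we
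obtain continuity.
\end{remark}

\section{Entry duality and the finite hull}
\label{sec:duality}

\begin{lemma}[domination]
\label{lem:dom}
Let $f=a\varphi_r+b\psi_r$ with $a,b\ge0$, and suppose that $W\le f$ on
$\Pplus$. Then $W\le f$ on $(0,\infty)$. If $f\not\equiv0$, then $W<f$ off
$\Pplus$.
\end{lemma}

\begin{proof}
Put $T:=\tau_{\Pplus}$ and
\[
X_t:=e^{-rt}S_t,\qquad M_t:=e^{-rt}f(S_t),\qquad
C_t:=(r-\mu)\int_0^tX_s\,ds,
\]
with $X_\infty=M_\infty=0$. Up to time $T$, the only local times that grow in
\eqref{eq:sde} have $\beta_z<0$. So $X+C$ stopped at $T$ is a non-negative
local supermartingale, and for every selling time $\tau$,
\begin{equation}
\E_x[X_{\tau\wedge T}]\le x-\E_x[C_{\tau\wedge T}]
\le x-\E_x[C_T;\,T\le\tau].
\label{eq:cost}
\end{equation}
Given $\mathcal F_T$, on the event $\{T\le\tau,\ T<\infty\}$, the time
$\tau-T$ is a selling rule for the diffusion restarted at $S_T$. By the strong
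Markov property it earns at most $v(S_T)$, and $v(S_T)\le S_T+f(S_T)$ because
$S_T\in\Pplus$. Therefore
\begin{equation}
\E_x[X_\tau]\le\E_x[X_{\tau\wedge T}]+\E_x[M_T;\,T\le\tau]
\le x+\E_x[M_T-C_T;\,T\le\tau].
\label{eq:cut}
\end{equation}
Taking the supremum over $\tau$ and then using \eqref{eq:super}, we get
\begin{equation}
W(x)\le\E_x\bigl[(M_T-C_T)^+\bigr]\le\E_x[M_T]\le f(x).
\label{eq:key}
\end{equation}
Now let $x\notin\Pplus$ and $f\not\equiv0$. Then $T>0$, so $C_T>0$ almost
surely. If $\E_x[M_T]>0$, the second inequality in \eqref{eq:key} is strict.
Otherwise the third is strict, because $f(x)>0$.
\end{proof}

In \eqref{eq:key}, $M_T$ bounds the discounted premium available at the first
support reached, and $C_T$ is the cost of holding the share until then. We
next check that every support does carry a premium.

\begin{lemma}[positivity at a support]
\label{lem:pos}
$W(p)>0$ for every $p\in\Pplus$.
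\end{lemma}

\begin{proof}
Solve $\Lop q=rq$ on each side of $p$, with $q(p)=p$ and
$q'(p^\pm)=1\mp\beta_p$. These slopes satisfy \eqref{eq:trans}, so $q$ is
$r$-harmonic near $p$. Also $q(x)=x-\beta_p|x-p|+o(|x-p|)$, so $q<g$ at
$p\pm\varepsilon$ for small $\varepsilon>0$. With
$\eta:=\tau_{\{p-\varepsilon,\,p+\varepsilon\}}$, \eqref{eq:mart} gives
\[
p=\E_p\bigl[e^{-r\eta}q(S_\eta)\bigr]<\E_p\bigl[e^{-r\eta}S_\eta\bigr]\le v(p).
\]
The middle inequality is strict because the first equality forces
$\eta<\infty$ with positive probability.
\end{proof}

We use the notation of \cite{Mentry} for the hull. When
$\Pplus=\{p_1<\dots<p_k\}$ is non-empty, define the \emph{data points}
$(y_j,h_j)$ by
\[
y_j:=F(p_j),\qquad h_j:=W(p_j)/\varphi_r(p_j).
\]
Each $h_j$ is positive by Lemma~\ref{lem:pos}. Let $K$ be the least concave
majorant on $[0,\infty)$ of $\kappa:=\sum_jh_j\mathbf 1_{\{y_j\}}$, and put
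\[
\Gamma:=\{p_j:K(y_j)=h_j\}.
\]

\begin{lemma}[the hull]
\label{lem:hull}
The graph of $K$ starts at the origin and consists of finitely many rising
segments, at least one, followed by a horizontal ray. Every vertex other than
the origin is a data point. In particular $\Gamma\ne\emptyset$.
\end{lemma}

\begin{proof}
We use the gift-wrapping construction \cite{Jarvis}. Start at the origin. As
long as some data point to the right of the current vertex is strictly higher,
move to one for which the joining segment is steepest. When there is none,
continue horizontally. By the choice of the steepest segment, the slopes do
not increase and no data point lies above the resulting polygon. So the
polygon is a concave majorant of $\kappa$. Any concave majorant of $\kappa$
lies on or above its vertices, and hence its segments. Being concave and
non-negative on a half-line, such a majorant is non-decreasing, so it also
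lies on or above the ray.
\end{proof}

\begin{theorem}[entry duality; Maeda {\cite[Thm.~3.3]{Mentry}}]
\label{thm:duality}
Let $S$ solve \eqref{eq:sde} and assume \eqref{eq:ass}.
\begin{enumerate}
\item[(a)] If $\Pplus=\emptyset$, then $W$ and $u$ vanish identically.
\item[(b)] If $\Pplus\ne\emptyset$, then
\[
u(x)=\varphi_r(x)\,K(F(x))\qquad(x>0),
\]
and the supremum defining $u$ is attained at $\tau_\Gamma$. Furthermore $u=W$
on $\Gamma$ and $u>W$ off $\Gamma$, so that
$\emptyset\ne\{u=W\}=\Gamma\subset\Pplus$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:dom} with $f\equiv0$ gives $W\le0$. Hence $W\equiv0$ and
$u\equiv0$.

(b) Write $U:=\varphi_r\cdot(K\circ F)$. By the definitions of $K$ and
$\Gamma$,
\begin{equation}
U(p)\ge W(p)\ \text{ for }p\in\Pplus,\quad
\text{with equality exactly when }p\in\Gamma .
\label{eq:onP}
\end{equation}
Fix $x>0$. Choose an edge of the graph of $K$, segment or ray, that lies over
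a closed interval $J\ni F(x)$. Let $y\mapsto a+by$ be its line, and put
\[
f:=a\varphi_r+b\psi_r=\varphi_r\cdot(a+bF),\qquad I:=F^{-1}(J).
\]
By concavity the line dominates $K$. So $f\ge U$ everywhere, with equality on
$I\ni x$. By Lemma~\ref{lem:hull} we have $b\ge0$, $a\ge K(0)=0$ and
$f\not\equiv0$.

\emph{Step 1: no rule earns more than $f(x)$.} By \eqref{eq:onP}, $f\ge W$ on
$\Pplus$. Lemma~\ref{lem:dom} gives $f\ge W$ everywhere, and \eqref{eq:super}
gives $u(x)\le f(x)$.

\emph{Step 2: $\tau_\Gamma$ earns $f(x)$.} By Lemma~\ref{lem:hull}, $I$ is of
the form $(0,p]$, $[p,p']$ or $[p,\infty)$, with $p,p'\in\Gamma$. In the first
case $a=0$ and in the last $b=0$, so $f$ is bounded on $I$. The price stays in
$I$ up to $\tau_\Gamma$, and $f=U=W$ on $I\cap\Gamma$. By \eqref{eq:mart},
\[
\E_x\bigl[e^{-r\tau_\Gamma}W(S_{\tau_\Gamma})\bigr]=f(x).
\]

Thus $u(x)=f(x)=U(x)$ and $\tau_\Gamma$ is optimal. If $x\notin\Pplus$, then
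$W(x)<f(x)=u(x)$ by Lemma~\ref{lem:dom}. If $x\in\Pplus$, the required
comparison of $u(x)$ with $W(x)$ is \eqref{eq:onP}.
\end{proof}

\begin{remark}[transaction costs]
\label{rem:costs}
The hull formula with costs was left open in \cite[Rem.~3.5]{Mentry} and is
treated in \cite[Thm.~5.2]{Mboth}. The argument above also gives it. Let
$W_c:=(1-\lambda')v-(1+\lambda)g-c$, with $\lambda,\lambda'\in[0,1)$ and
$c\ge0$. If $f$ is a non-negative combination of $\varphi_r$ and $\psi_r$ with
$W_c\le f$ on $\Pplus$, then \eqref{eq:cut} becomes
\begin{align*}
(1-\lambda')\E_x[X_\tau]
&\le(1+\lambda)\E_x[X_{\tau\wedge T}]+c+\E_x[M_T;\,T\le\tau]\\
&\le(1+\lambda)x+c+\E_x[M_T-C_T;\,T\le\tau].
\end{align*}
So \eqref{eq:key} and Lemma~\ref{lem:dom} hold for $W_c$. If $W_c\le0$ on
$\Pplus$, the choice $f\equiv0$ shows that never buying is optimal. Otherwise,
define the data points from $W_c$ and let $K$ be their least non-negative
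concave majorant. The proofs of Lemma~\ref{lem:hull} and
Theorem~\ref{thm:duality}(b) need only one $h_j$ to be positive, so they apply
to $W_c$ as written.
\end{remark}

\section{Conclusion}
\label{sec:disc}

With finitely many levels and $r>\max(\mu,0)$, entry duality can be proved
without solving the exit problem. The holding cost \eqref{eq:cost} turns a
harmonic bound on the premium at the supports into a global one, and each edge
of the hull supplies such a bound together with a rule that attains it. The
exit solution is needed only to evaluate the $k$ numbers $W(p_j)$, as in the
explicit two-level formulas of \cite[\S\S4--6]{Mentry}.

\paragraph{Open directions.}
We have treated a single round trip. The questions in \cite[\S7]{Mentry} on
repeated trading and on the dependence of $\Gamma$ on the skew coefficients
are not addressed here.

\section*{Declaration on the use of generative AI}
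This note, including its proofs, was written by Claude, an AI system made by
Anthropic.

\end{document}
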